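# A Short Proof of the Iteration Bounds for a Primal-Dual IPM Based on a Kernel Function with a Logarithmic Barrier Term

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the iteration bounds stated by Guemmaz, Bounibane and Djeffal for their primal-dual interior-point method (IPM) for linear optimization (LO), whose kernel function has parameters $q>1$ and $S\in\{1,2,\dots\}$. We assume a strictly feasible start near the central path and a proximity threshold of at least one. With an explicit step size, or any step that does at least as well, the method needs $O\big(qS\,n^{\frac{Sq+1}{2Sq}}\log\frac n\epsilon\big)$ iterations for large updates and $O\big((qS)^{3/2}\sqrt n\log\frac n\epsilon\big)$ for small updates. The proof uses Taylor's formula and one comparison vector, and needs no inverse functions or extremal problems. Our step replaces the originally proposed default step, which we show can increase the proximity function.

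**Keywords:** *interior-point method; kernel function; linear optimization; step size; iteration bound.*

**Mathematics Subject Classification (2020):** 90C51, 90C05, 68Q25.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have full row rank, and let $b\in\mathbb R^m$, $c\in\mathbb R^n$. We consider the LO problem and its dual,

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

Polynomial IPMs for this pair go back to Karmarkar [6]. Peng, Roos and Terlaky [8, 9] improved the bound for large-update methods by replacing the logarithmic barrier with steeper functions. Bai, El Ghami and Roos [2] then gave a general scheme for analysing such kernel functions, and simplified analyses exist for particular families, for example in [1]. Guemmaz, Bounibane and Djeffal [4] applied the scheme of [2] to the kernel

$$\psi(t)=\frac{t^2-1}{2}-\frac{\log t}{2}+\frac1{2S}\sum_{j=1}^S\frac{t^{1-jq}-1}{jq-1},\qquad q>1,\quad S\in\{1,2,\dots\},\tag{1}$$

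which comes from [5] and reduces to the kernel of [3] when $S=1$. The main result of [4] is that the resulting algorithm takes

$$O\Big(qS\,n^{\frac{Sq+1}{2Sq}}\log\frac n\epsilon\Big)\qquad\text{and}\qquad O\Big(q^2S^2\sqrt n\,\log\frac n\epsilon\Big)$$

iterations for large and small updates, respectively.

We prove this result in Theorem 4.1, for all $q$ and $S$, with a smaller explicit constant and with $(qS)^{3/2}$ in place of $q^2S^2$. As in [4], the start is strictly feasible and near the central path, and the threshold satisfies $\tau\ge1$. The algorithm in [4] leaves the step size open, and its analysis uses a default value. That value can increase the proximity function (Remark 4.2), so we supply another explicit step. We make no claim for the default value used without a safeguard.

The scheme of [2] works with the inverse functions of $\psi$ and $-\psi'/2$. It treats the update of the barrier parameter by solving an extremal problem. It finds the step through a chain of lemmas on a majorant of the proximity function and on an implicitly defined step length. Two observations replace all of this.

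1. After an update, the proximity is at most its value at one explicit vector with all coordinates at least $1$. Both update estimates of [4] then follow from the triangle inequality.
2. If no coordinate moves by more than $1/(5qS)$ times the smallest coordinate (capped at $1$), a single constant bounds $\psi''$ along the whole step. Taylor's formula then gives the decrease directly.

The closest earlier work is [8, 9]. The averaging inequality (7), the control of the smallest coordinate by the gradient norm, and the count of iterations through a power of the proximity come from that work. The estimates in Lemma 3.1 are standard in the subject [2, 4]. The second observation is in the spirit of the descent lemmas for normalized gradient steps under generalized smoothness [7, 11]. Every estimate that we use is proved below.

Section 2 describes the algorithm. Section 3 treats the kernel and the update, Section 4 the step size and the iteration bound, and Section 5 concludes.

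Throughout, $\|\cdot\|$ is the Euclidean norm and $e$ is the all-ones vector. Products, quotients and square roots of vectors are taken componentwise. We put

$$p=qS>1,\qquad \gamma=\frac{p+1}{2p}\in\Big(\frac12,1\Big).$$

## 2 Preliminaries

A triple $(x,y,s)$ is *strictly feasible* if $Ax=b$, $A^Ty+s=c$ and $x,s>0$. The central path consists of such triples with $xs=\mu e$ for some $\mu>0$; see [10]. For a strictly feasible triple and $\mu>0$, let

$$v=\sqrt{\frac{xs}{\mu}},\qquad \Phi(v)=\sum_{i=1}^n\psi(v_i),\qquad G=\|\nabla\Phi(v)\|.$$

The search direction solves

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu v\nabla\Phi(v).\tag{2}$$

The solution is unique because $A\operatorname{diag}(x/s)A^T$ is positive definite. Put $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$. The first two equations give $d_x^Td_s=\Delta x^T\Delta s/\mu=0$. Together with the third, this yields

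$$d_x+d_s=-\nabla\Phi(v),\qquad \|d_x\|^2+\|d_s\|^2=G^2.\tag{3}$$

A step of size $\alpha$ preserves the linear constraints and leads to $x_+=\frac xv(v+\alpha d_x)$ and $s_+=\frac sv(v+\alpha d_s)$. The new point is therefore strictly feasible when both brackets are positive, and then

$$v_+=\sqrt{(v+\alpha d_x)(v+\alpha d_s)}.\tag{4}$$

> **Primal-dual algorithm for LO** [4]
>
> **Input:** $\tau\ge1$, $0<\theta<1$, $0<\epsilon<n$, $\mu=1$, and a strictly feasible $(x,y,s)$ with $\Phi(v)\le\tau$.
>
> While $n\mu\ge\epsilon$, perform an *outer iteration*:
>
> 1. Replace $\mu$ by $(1-\theta)\mu$ and recompute $v$.
> 2. While $\Phi(v)>\tau$, perform an *inner iteration*: solve (2), choose $\alpha\in(0,1]$, add $\alpha(\Delta x,\Delta y,\Delta s)$ to $(x,y,s)$, and recompute $v$.

The complexity is the total number of inner iterations.

## 3 The Properties of the Kernel Function

Differentiating (1) gives

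$$\psi'(t)=t-h(t),\qquad h(t)=\frac1{2t}+\frac1{2S}\sum_{j=1}^St^{-jq}.$$

Thus $h$ is a convex combination of powers $t^{-k}$ with $1\le k\le p$. It follows that $\psi''=1-h'$ is decreasing, that $\psi''\ge1$, and that

$$t\psi''(t)\le t+p\,h(t),\qquad \psi''(\lambda t)\le\lambda^{-p-1}\psi''(t)\qquad(t>0,\ 0<\lambda\le1).\tag{5}$$

Since $\psi(1)=\psi'(1)=0$, the function $\psi$ decreases on $(0,1]$ and increases on $[1,\infty)$. We write

$$M=\psi''(1)=\frac{6+q(S+1)}4\le2p.$$

**Lemma 3.1** *For all $t,t_1,t_2>0$,*

$$(t-1)^2\le2\psi(t)\le\psi'(t)^2,\tag{6}$$

$$\psi(\sqrt{t_1t_2})\le\tfrac12\big(\psi(t_1)+\psi(t_2)\big),\tag{7}$$

$$2\psi(t)\le\min\{t^2-1,\ M(t-1)^2\}\quad\text{if }t\ge1.\tag{8}$$

**Proof.** As $\psi''\ge1$, Taylor's formula at $1$ gives the left half of (6). Taylor's formula at $t$ gives the right half:

$$0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+\tfrac12(1-t)^2\ge\psi(t)-\tfrac12\psi'(t)^2.$$

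Up to a constant, $\psi$ is a positive combination of $-\log t$ and powers of $t$. The logarithm satisfies (7) with equality, and each power satisfies it by the arithmetic-geometric mean inequality. Finally, (8) follows by integrating $\psi'(t)\le t$ and $\psi''(t)\le M$ from $1$. $\square$

An update of $\mu$ multiplies $v$ by $\beta=(1-\theta)^{-1/2}>1$. The next lemma bounds its effect.

**Lemma 3.2** *If $\Phi(v)\le\tau$, then*

$$\Phi(\beta v)\le\Phi_0:=\frac{\min\big\{\theta n+2\tau+2\sqrt{2\tau n},\ \ M(\theta\sqrt n+\sqrt{2\tau})^2\big\}}{2(1-\theta)}.\tag{9}$$

**Proof.** Let $r_i=\sqrt{2\psi(v_i)}$, so that $\|r\|\le\sqrt{2\tau}$, and compare $\beta v$ with

$$u=\beta(e+r)\ge e.$$

By (6), $\beta v\le u$. If $\beta v_i\ge1$, monotonicity gives $\psi(\beta v_i)\le\psi(u_i)$. If $\beta v_i<1$, monotonicity and (6) give

$$\psi(\beta v_i)\le\psi(v_i)=\tfrac12r_i^2\le\tfrac12(u_i-1)^2\le\psi(u_i).$$

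Summing and applying (8), we obtain

$$2\Phi(\beta v)\le2\Phi(u)\le\min\{\|u\|^2-n,\ M\|u-e\|^2\}.$$

Since $\beta-1\le\beta\theta$, the triangle inequality gives $\|u\|\le\beta(\sqrt n+\sqrt{2\tau})$ and $\|u-e\|\le\beta(\theta\sqrt n+\sqrt{2\tau})$. Substitution yields (9). $\square$

## 4 Complexity Analysis

### 4.1 The step size

At the current iterate, define

$$\omega=\min\{1,v_1,\dots,v_n\},\qquad \hat\alpha=\frac{\omega}{5pG}.\tag{10}$$

**Lemma 4.1** *If $\Phi(v)\ge1$, then $0<\hat\alpha<1$, the step $\hat\alpha$ preserves strict feasibility, and*

$$\Phi(v)-\Phi(v_+)\ \ge\ \frac{\omega G}{20p}\ \ge\ \frac{\Phi(v)^{1-\gamma}}{20q(S+8)}.\tag{11}$$

**Proof.** By (6), $G\ge\sqrt{2\Phi(v)}\ge\sqrt2$, so $0<\hat\alpha<1$. Either $\omega=1$ and $h(\omega)=1$, or $\omega$ is a coordinate of $v$ and $h(\omega)=\omega-\psi'(\omega)$. In both cases

$$h(\omega)\le1+G.\tag{12}$$

Let $d$ be $d_x$ or $d_s$. By (3), $\hat\alpha\|d\|\le\omega/(5p)$. So on the segment from $v$ to $v+\hat\alpha d$, every coordinate $t$ is at least $(1-\frac1{5p})\omega>0$. In particular, the new point is strictly feasible.

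Bernoulli's inequality gives $(1-\frac1{5p})^{p+1}\ge\frac35$. Hence, by (5) and (12), each such $t$ satisfies

$$\psi''(t)\le\frac53\,\psi''(\omega)\le\frac53\cdot\frac{1+p(1+G)}{\omega}\le\frac{5pG}{\omega}=\frac1{\hat\alpha}.$$

Taylor's formula therefore gives

$$\Phi(v+\hat\alpha d)\le\Phi(v)+\hat\alpha\,\nabla\Phi(v)^Td+\frac{\hat\alpha}2\|d\|^2.$$

Average this over $d=d_x$ and $d=d_s$. By (4), (7) and (3),

$$\Phi(v_+)\le\Phi(v)-\frac{\hat\alpha}2G^2+\frac{\hat\alpha}4G^2=\Phi(v)-\frac{\omega G}{20p}.$$

For the second inequality in (11), note that $h(\omega)\ge\frac12+\frac1{2S}\omega^{-p}$. Thus (12) gives $\omega^{-p}\le S(2G+1)\le2\sqrt2\,SG$, and so

$$\omega G\ge(2\sqrt2\,S)^{-1/p}\,G^{1-1/p}\ge\sqrt2\,(4S)^{-1/p}\,\Phi(v)^{1-\gamma}\ge\frac S{S+8}\,\Phi(v)^{1-\gamma}.$$

The last step uses $p\ge S$ and $\big(\sqrt2\,(1+8/S)\big)^S\ge\frac S2\cdot9\ge4S$. Dividing by $20p=20qS$ completes the proof. $\square$

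### 4.2 The iteration bound

**Theorem 4.1** *Run the algorithm of Section 2. In each inner iteration take the step $\hat\alpha$, or any step that preserves strict feasibility and gives a value of $\Phi$ no larger than $\hat\alpha$ does. Then the total number of inner iterations is at most*

$$\frac{40p\,q(S+8)}{p+1}\;\Phi_0^{\gamma}\;\Big\lceil\frac1\theta\log\frac n\epsilon\Big\rceil,\tag{13}$$

*where $\Phi_0$ is given by (9). For $\epsilon\le n/2$, this gives the following bounds, with implied constants independent of $q$, $S$, $n$ and $\epsilon$.*

*(a) Large updates. If $\theta\in(0,1)$ is fixed and $\tau=O(n)$, the number is*

$$O\Big(qS\,n^{\frac{Sq+1}{2Sq}}\log\frac n\epsilon\Big).$$

*(b) Small updates. If $\theta=\Theta(1/\sqrt n)$ is bounded away from $1$ and $\tau=O(1)$, the number is*

$$O\Big((qS)^{3/2}\sqrt n\,\log\frac n\epsilon\Big).$$

**Proof.** Let $\kappa=1/(20q(S+8))$. In an inner iteration $\Phi(v)>\tau\ge1$. Lemma 4.1 and the concavity of $t^\gamma$ therefore give

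$$\Phi(v_+)^\gamma\le\Phi(v)^\gamma+\gamma\,\Phi(v)^{\gamma-1}\big(\Phi(v_+)-\Phi(v)\big)\le\Phi(v)^\gamma-\gamma\kappa.$$

By Lemma 3.2, each inner loop starts with $\Phi(v)\le\Phi_0$. Since $\Phi\ge0$, it ends after at most $\Phi_0^\gamma/(\gamma\kappa)$ steps. After $k\ge1$ updates we have $n\mu=n(1-\theta)^k<n\exp(-k\theta)$, so there are at most $\lceil\theta^{-1}\log(n/\epsilon)\rceil$ outer iterations. The product of these two counts is (13).

The first factor in (13) is at most $360p$. In case (a), the first entry of the minimum in (9) gives $\Phi_0=O(n)$. In case (b), the second entry gives $\Phi_0=O(p)$, and $p^\gamma=\sqrt{p\cdot p^{1/p}}\le\sqrt{2p}$. Both bounds follow. $\square$

**Remark 4.1** The two entries in (9) are exactly the two update estimates of [4]. The explicit bound [4, (27)] has $8\sqrt2\,(1+4p)>45p$ where (13) has $40p$. So (13) implies that bound, once the number of outer iterations is rounded up as it must be.

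If $\log n>2S$, the choice $q=\frac{\log n}{2S}$ is allowed, and (a) becomes $O(\sqrt n\log n\log\frac n\epsilon)$. At termination, (6) bounds the duality gap by $x^Ts=\mu\|v\|^2<\epsilon\,(1+\sqrt{2\tau/n})^2$.

**Remark 4.2** This remark explains the change of step and is not used in the proof. The default step [4, (25)] is

$$\tilde\alpha=\frac{2S}{2S+Sz^{2/p}+q\sum_{j=1}^Sj\,z^{(jq+1)/p}},\qquad z=2G+2.$$

Lemma 4.9 of [4] asserts that it decreases $\Phi$ whenever $\Phi(v)\ge1$. The argument relies on [4, (20)], which says that the root of $-\psi'(t)=2w$ exceeds $(4w+2)^{-1/p}$. That root is asymptotic to $(4Sw)^{-1/p}$ as $w\to\infty$, so the estimate fails for $S\ge2$.

The asserted decrease can fail as well. Take $q=2$, $n=2$, $A=(1\ \ 1)$, $\mu=1$ and $x=s=v=(t,\lambda t)$ with $\lambda=1.01$. Let $y=0$, $b=Ax$ and $c=s$. With $g=-\nabla\Phi(v)$, the directions are $d_x=\frac{g_1-g_2}2(1,-1)$ and $d_s=\frac{g_1+g_2}2(1,1)$. Hence

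$$(v_+)_2^2=\big(\lambda t+\tfrac12\tilde\alpha g_2\big)^2-\big(\tfrac12\tilde\alpha g_1\big)^2.$$

Fix $S$, put $\eta=\lambda^{-p}$, and let $t\to0$. Then $g_1\sim t^{-p}/(2S)$, $g_2\sim\eta g_1$ and $\tilde\alpha\sim z^{-1-1/p}$. It follows that

$$\frac{\tilde\alpha g_1}{t}\to a=\tfrac12S^{1/p}(1+\eta^2)^{-\gamma}<1,\qquad \frac{(v_+)_2}{t}\to\ell=\sqrt{\big(\lambda+\tfrac12a\eta\big)^2-\tfrac14a^2}.$$

Since $\psi(t)\sim t^{1-p}/(2S(p-1))$, we get $\liminf_{t\to0}\Phi(v_+)/\Phi(v)\ge\frac12\ell^{1-p}$. As $S\to\infty$, we have $\eta\to0$, $a\to\frac12$ and $\ell^2\to\lambda^2-\frac1{16}<0.96$. So for large $S$ and small $t$, the step $\tilde\alpha$ multiplies $\Phi$ by an arbitrarily large factor.

Theorem 4.1 does cover the safeguarded rule that takes the better of $\tilde\alpha$ and $\hat\alpha$, and it covers exact line search.

## 5 Conclusion

With the explicit step (10), the large-update and small-update bounds stated in [4] follow from two elementary estimates. A comparison with the vector $\beta(e+r)$ controls the update of $\mu$, and one application of Taylor's formula controls the step. The same argument lowers the explicit constant and gives the factor $(qS)^{3/2}$ for small updates.
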